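# Bounds on Undetected Model Incompleteness in Discrete Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of strategic interaction are used as tests of model incompleteness. We ask how incomplete a finite game can be when such a test does not reject. We assume pure-strategy Nash play, leave equilibrium selection unrestricted, and measure incompleteness by the probability $m$ of multiple equilibria. If payoff shocks are independent across players, or additive with a fixed positive log-concave density, no game with $m>0$ can reproduce a full-support outcome distribution of a game without interaction. For independent shocks and otherwise unrestricted payoffs, we derive the sharp upper bound on $m$. The formula is exact for two-player entry games, and holds to leading order near full-support independent play in every finite game. It yields confidence bounds of order $1/n$ from $n$ markets after a non-rejection. In smooth linear-index models with a fixed log-concave shock density, the local noncentrality of the efficient score test is at least twice the expected number of sampled markets with multiple equilibria.

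## 1 Introduction

Discrete games are a standard tool for studying entry, adoption and peer effects. They restrict an outcome $Y$ through
$$Y\in G(U|X;\theta),\tag{1.1}$$
where $G$ is the set of pure-strategy equilibria. The model is incomplete when this set can have several elements. Chen and Kaido (2022) test for incompleteness by testing the absence of strategic interaction. Their statistic uses the score of a least favorable parametric model, and they suggest proceeding with the complete model when it is small.

This paper asks what a small statistic establishes. Let $m$ be the probability that $G$ has more than one element. How large can $m$ be in a game that passes the test?

In a parametric entry game, $m$ is of the order of the product of the two interaction effects, which suggests the answer $O(1/n)$. That calculation leaves much open. Strong interaction effects might offset one another, or be offset by the nuisance parameters and the selection mechanism. Moreover, $m$ counts equilibria that are never played. Interaction itself can be hidden perfectly. If one player ignores her rival, and the rival copies or opposes her according to a fair coin, their binary actions are independent.

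We show that multiplicity cannot be hidden in this way, and we find the best constants.

1. Suppose shocks are independent across players, or additive with a fixed positive log-concave density. Then a game with $m>0$ cannot match any full-support null distribution (Theorem 3.1). Without log-concavity the second statement fails, even with $m$ near one (Proposition 3.1).

2. With independent shocks and marginals bounded away from zero, the sharp upper bound on $m$ is a weighted Pearson $\chi^2$ measure of dependence, up to a cubic remainder (Theorem 3.2). Dependence of order $k$ has weight $(k-1)/(2k)$. For two-player entry games we give the identified set in closed form (Theorem 3.3).

3. Under the same conditions, we find the exact asymptotic probability with which a game with $m\ge\mu/n$ can pass Pearson's test. Selection may be arbitrarily dependent across markets. With two players, no test does better (Theorem 4.1).

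4. In smooth linear-index models with covariates and a fixed log-concave shock density, each expected market with multiple equilibria contributes at least 2 to the local noncentrality of the efficient score test. The constant is 4 for independent shocks and pairwise interaction (Theorem 4.2).

The third result has a simple form in the entry game. A researcher who fails to reject independence at the 5% level may report $m\le 3.25/n$. The asymptotic probability of making this report wrongly is at most 5%. A researcher who saw the equilibrium set of every market, and found no multiplicity, would report $m\le 3/n$ with the same guarantee.

### 1.1 Relation to the Literature

Robust testability is studied by Kaido and Zhang (2019). Chen and Kaido (2022) verify it while holding the nuisance parameter fixed across the two hypotheses. Pelican and Graham (2022) derive a locally best test of interaction whose score does not depend on selection. We use the same second-order nature of multiplicity, and compare its coefficient with the efficient information. Our sampling framework is that of Epstein, Kaido and Seo (2016).

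Our starting point is the probability that a given profile is an equilibrium. Andrews, Berry and Jia (2004) use it to form moment inequalities. Koh (2026, Theorem 2) gives its product form and derives its log-concavity from Prékopa's theorem, in order to compute outer sets for payoff parameters. We borrow both facts. Ferradini, Gitton and Vilasini (2025) relate the product form to the average number of solutions of a cyclic causal model.

The closest nonparametric work is by Aradillas-López (2011) and Kline and Tamer (2012). The former bounds the probability that a given profile is an equilibrium under shape restrictions. The latter bound best responses in binary games, and the elementary inequality $m\le r^2$ below comes from multiplying two bounds of that kind. In games of incomplete information, de Paula and Tang (2012) use dependence between actions to detect whether several equilibria are *played*. We bound the probability that several *exist* under complete information. To our knowledge, the sharp bounds, the resulting inference and the inequality for the efficient information are new.

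## 2 Set-up

There are $N\ge2$ players. Player $j$ has a finite action set $\mathcal Y_j$ with at least two elements, and $\mathcal Y=\prod_j\mathcal Y_j$. Her payoff is $\pi_j(y,U_j)$, where the shock $U_j$ may have any dimension. Let $G(u)$ be the set of pure-strategy Nash equilibria. Until Section 4.2 we hold covariates fixed and omit them.

**Assumption 1.** With probability one, each player has a unique best response to every $y_{-j}$, and $G(U)\neq\varnothing$.

A selection mechanism is a conditional law of $Y$ given $U$ supported on $G(U)$. Let $\mathfrak q$ be the set of densities of $Y$ that selection mechanisms can produce. Define
$$m=P(|G(U)|>1),\qquad w(y)=P(y\in G(U)),\qquad e=E|G(U)|-1 .$$
For every $q\in\mathfrak q$,
$$q\le w,\qquad \sum_y\{w(y)-q(y)\}=e,\qquad m\le e\le m+|\mathcal Y|\,P(|G(U)|\ge3).\tag{2.1}$$

We consider two alternative conditions on the shocks.

**Assumption 2 (Independent shocks).** $U_1,\dots,U_N$ are independent.

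**Assumption 3 (Log-concave shocks).** Payoffs are $\pi_j(y,U_j)=v_j(y)+U_j(y_j)$. For reference actions $a_j^0$, the vector $(U_j(a)-U_j(a_j^0))_{j,\,a\ne a_j^0}$ has a positive log-concave density.

Assumption 2 places no further restriction on payoffs or marginal shock laws. Assumption 3 allows dependence, including any nonsingular normal law.

**Definition 1.** Under Assumption 2, a *null density* is any positive product density on $\mathcal Y$. Under Assumption 3, it is the outcome density of any game with the same shock law in which each $v_j$ depends only on $y_j$.

Null densities are positive in both cases. The choice among them is the nuisance parameter.

### 2.1 Motivating examples

**Example 1 (Two-player entry).** Actions are binary and $\pi_j=y_j(\delta_j+\beta_jy_{-j}+U_j)$ with $\beta_j\le0$. Both $(1,0)$ and $(0,1)$ are equilibria when $0<\delta_j+U_j<-\beta_j$ for $j=1,2$. With independent standard normal shocks, this is the leading example of Chen and Kaido (2022). It satisfies all three assumptions.

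**Example 2 (Pairwise interaction).** There are $N$ players with $\pi_j=y_j(\delta_j+\sum_{l\ne j}\beta_{jl}y_l+U_j)$, $y_j\in\{0,1\}$, and nonsingular normal shocks. Assumption 3 holds. Assumption 1 holds if the coefficients are symmetric or if they are all nonnegative.

## 3 Bounding Incompleteness

All proofs are in the appendices.

### 3.1 Robust Testability with Nuisance Parameters

Write $K(p,q)=\sum_yp(y)\ln\{p(y)/q(y)\}$. In an incomplete game $w$ has total mass greater than one. It nevertheless obeys the Kullback–Leibler inequality against every null density.

**Lemma 3.1.** *Suppose Assumption 1 and either Assumption 2 or 3 hold. Then $\sum_yp(y)\ln\{w(y)/p(y)\}\le0$ for every null density $p$.*

Selection must remove mass $e$ from $w$. This lowers the expected log-likelihood further and gives our first result.

**Theorem 3.1.** *Under the conditions of Lemma 3.1, for every null density $p$ and every positive $q\in\mathfrak q$,*
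$$m\le\max_y\ q(y)\Big(\exp\Big\{\frac{K(p,q)}{p(y)}\Big\}-1\Big).\tag{3.1}$$
*In particular, if $\mathfrak q$ contains a null density, then $m=0$.*

The right side of (3.1) is $K(p,q)(1+o(1))$ as $q\to p$. The theorem does not assume that interaction is weak. One might expect that holding the shock law fixed is enough for its last conclusion, but it is not.

**Proposition 3.1.** *For every $\epsilon>0$ there is a six-player binary game of strategic complements with the following properties. Its shocks are additive and have a positive density, $m\ge1-\epsilon$, and $\mathfrak q$ contains the outcome density of a game with the same shock law and no interaction.*

### 3.2 Sharp Bounds

Let $\bar m(q)$ be the supremum of $m$ over all games on $\mathcal Y$ that satisfy Assumptions 1 and 2 and have $q\in\mathfrak q$.

Let $p$ be the product of the marginals of $q$, and let $\varphi=q/p-1$. Write $\varphi=\sum_{|S|\ge2}\varphi_S$ for its orthogonal decomposition in $L^2(p)$ into interactions among groups $S$ of players (Appendix A). Pearson's measure of dependence and its weighted version are
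$$\chi^2(q)=\sum_{|S|\ge2}\|\varphi_S\|^2,\qquad B(q)=\sum_{|S|\ge2}\frac{|S|-1}{2|S|}\,\|\varphi_S\|^2 .$$

**Theorem 3.2.**

*(i) Every density $q$ is generated by a game that satisfies Assumptions 1 and 2 and has $m=0$. If $q$ is positive, then $\bar m(q)=0$ if and only if $q$ is a product density.*

*(ii) For every $\kappa>0$ there is a constant $C$, depending only on $\kappa$ and the action sets, such that*
$$|\bar m(q)-B(q)|\le C\chi(q)^3\qquad\text{whenever }\min_yp(y)\ge\kappa .$$

By (i), no outcome distribution refutes completeness in this class of games. Among positive distributions, those with independent play are exactly the ones that imply it.

The weights in (ii) have a simple origin. The component $\varphi_S$ must be produced by the responses of the players in $S$. Multiplicity comes from the cross products of those responses, so it is largest when the players contribute equally. A logit potential game achieves this equal division. For two players, $B=\chi^2/4$ for any numbers of actions.

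**Example 1 (continued).** Let $q$ be a positive density on $\{0,1\}^2$, and let $r$ be the correlation between the actions. Label the actions so that $\gamma=q_{10}q_{01}-q_{00}q_{11}\ge0$. Put
$$\lambda=\sqrt{q_{00}q_{11}},\qquad q^*=\max(q_{10},q_{01}),\qquad \tau_1=\frac{\gamma}{\lambda+\sqrt{\lambda^2+(1-q^*)\gamma}} .$$

**Theorem 3.3.** *Over all two-player binary games satisfying Assumptions 1 and 2, the identified set for $m$ at this $q$ is $[0,\bar m(q)]$, where*
$$\bar m(q)=\begin{cases}\tau_1^2&\text{if }\tau_1^2\le|q_{10}-q_{01}|,\\ \big(1-\sqrt{q_{00}}-\sqrt{q_{11}}\big)^2&\text{otherwise.}\end{cases}$$
*Every point of the set is attained in Example 1 with independent standard normal shocks. Moreover, $\bar m(q)\le r^2$.*

For instance, $q_{00}=q_{11}=0.2$ and $q_{10}=q_{01}=0.3$ give $\bar m=0.0111$, while $B=r^2/4=0.01$. Sixty percent of these markets are monopolies, yet at most about one percent have multiple equilibria.

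The bounds are stable under small departures from independence. Suppose Assumption 1 holds and the law of $U$ has the same null sets as some product law. Let $D$ be the $L^2$ distance between their root densities. Using the same payoffs and selection under the product law changes $\sqrt q$ and $\sqrt m$ by at most $D$, by the data-processing inequality. Theorem 3.2 then gives $m=O(\chi^2(q)+D^2)$ when $\min_y p(y)\ge\kappa$.

## 4 Testing Hypotheses

### 4.1 Inference on Incompleteness

The shocks are now i.i.d. across markets $i=1,\dots,n$, and $Y_i$ is an equilibrium of market $i$. Selection may depend on all markets' shocks and on further randomization. Let $\mathcal P^n$ collect all such data generating processes, for all games on $\mathcal Y$ satisfying Assumptions 1 and 2.

Let $\hat q$ be the empirical density and $\hat p$ the product of its marginals. Fix $0<\kappa<1/|\mathcal Y|$ and a critical value $c>0$. The event
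$$A_n=\Big\{\min_y\hat p(y)\ge\kappa,\quad n\chi^2(\hat q)\le c\Big\}$$
says that no action is rare and that Pearson's test does not reject. Put
$$d=|\mathcal Y|-1-\sum_j(|\mathcal Y_j|-1),\qquad \omega=\frac{N-1}{2N},\qquad \hat m=\Big(\sqrt{B(\hat q)}+z_\alpha\sqrt{\omega/n}\Big)^2,$$
where $\alpha\in(0,1/2)$ and $z_\alpha$ is the $1-\alpha$ standard normal quantile. Write $\chi^2_d(t)$ for a chi-square variable with $d$ degrees of freedom and noncentrality $t$.

**Theorem 4.1.** *Let $\mu>0$.*

*(i)* $\displaystyle\lim_{n\to\infty}\ \sup_{P\in\mathcal P^n:\ m\ge\mu/n}P(A_n)=\Pr\{\chi^2_d(\mu/\omega)\le c\}$.

*(ii)* $\displaystyle\limsup_{n\to\infty}\ \sup_{P\in\mathcal P^n}P(A_n\cap\{m>\hat m\})\le\alpha$.

*(iii) Let $N=2$. Let $A_n'$ be acceptance regions whose probabilities have limit inferior at least $\Pr\{\chi^2_d(0)\le c\}$ under i.i.d. sampling from some positive product density. Then*
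$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P^n:\ m\ge\mu/n}P(A'_n)\ge\Pr\{\chi^2_d(4\mu)\le c\}.$$

The suprema include games with strong interaction and games that change with $n$. The quantity $nm$ is the expected number of sampled markets with multiple equilibria. By (i), it must stay bounded along any sequence of games for which $P(A_n)$ is bounded away from zero.

**Example 1 (continued).** Here $\hat m=(|\hat r|+z_\alpha/\sqrt n)^2/4$. With $c=1.96^2$ and $\alpha=0.05$, we have $\hat m\le3.25/n$ on $A_n$. The benchmark $3/n$ in the introduction is the familiar rule of three, obtained from $(1-m)^n=0.05$.

### 4.2 Score Tests

We return to a parametric model with covariates. Let $\theta=(\beta',\delta')'$ and $\theta_0=(0',\delta_0')'$, and fix a direction $h$ for $\beta$.

**Assumption 4.** (i) Covariates and shocks are i.i.d. across markets and independent of each other. (ii) Assumption 3 holds with a fixed shock law and $v_j=R_j(y,x)'\beta+W_j(y_j,x)'\delta$, where $R_j$ and $W_j$ are bounded. (iii) Each $w(y)$ is three times continuously differentiable in the payoff array $v$. (iv) Assumption 1 holds for every $x$ at $(\beta,\delta)=(th,\delta_0)$ for all small $t>0$.

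Part (iii) holds for normal and logit shocks. Define
$$s=\nabla_\theta\ln w_\theta(y|x),\qquad I=E[ss'],\qquad H=-E[\nabla^2_\theta\ln w_\theta(Y|X)],$$
with derivatives and expectations taken at $\theta_0$. By (2.1) and Lemma A.1, every density compatible with $\theta$ is within $O(\|\beta\|^2)$ of $w_\theta$. Hence $h's_\beta$ is also the directional score of the least favorable parametric model.

Let $\hat\delta$ be the maximum likelihood estimator under $\beta=0$. The score sum and the efficient information are
$$g_n=\frac1{\sqrt n}\sum_i\nabla_\beta\ln w_{(0,\hat\delta)}(Y_i|X_i),\qquad \tilde I=I_{\beta\beta}-I_{\beta\delta}I_{\delta\delta}^{-1}I_{\delta\beta}.$$

**Theorem 4.2.** *Suppose Assumption 4 holds and $I_{\delta\delta}$ is nonsingular. Let the data be generated at $(h/\sqrt n,\delta_0)$, with arbitrary selection across markets.*

*(i) The number of markets with multiple equilibria converges in distribution to a Poisson variable with mean*
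$$\mu=\tfrac12h'(I-H)_{\beta\beta}h,$$
*and its expectation converges to $\mu$. All other blocks of $I-H$ vanish.*

*(ii) $g_n$ converges in distribution to $N(\tilde Ih,\tilde I)$.*

*(iii) $h'\tilde Ih\ge2\mu$.*

*(iv) Suppose also that Assumption 2 holds. Suppose each $R_j$ is a sum of terms that depend on $x$, $y_j$ and at most $k-1$ other actions, where $k\ge2$. Then $h'\tilde Ih\ge\frac{2k}{k-1}\mu$. For every $k$ there is a model with $\mu>0$ in which equality holds.*

Part (i) identifies multiplicity with the failure of the information matrix equality for $w$. Letting $k$ grow in (iv) shows that 2 is the best universal constant in (iii).

When $\tilde I$ is nonsingular, $h'\tilde Ih$ is the noncentrality of $g_n'\tilde I^{-1}g_n$. Chen and Kaido standardize $g_n$ by $I_{\beta\beta}$. That matrix equals $\tilde I$ only if $I_{\beta\delta}=0$, which fails in Example 1 when intercepts are estimated. Our power statements concern the test that uses $\tilde I$.

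**Example 2 (continued).** Take independent shocks and a common interaction coefficient. The one-sided 5% score test has limiting power at least $\Phi(2\sqrt\mu-1.645)$. This is about $0.64$, $0.88$ and $0.97$ for $\mu=1,2,3$. The guarantee does not depend on the number of players, the covariate distribution, the nuisance parameters or the selection mechanism.

## 5 Concluding Remarks

Under the conditions of Theorems 4.1 and 4.2, only a bounded expected number of markets with multiple equilibria can go undetected.

Two restrictions are essential. The first is pure-strategy play. Two firms that always want to enter alone, and mix independently, have $m=1$ and independent actions. The second is that dependence among shocks cannot be left free. Without covariates, every positive $2\times2$ table is a bivariate probit null for some correlation. With covariates and an estimated correlation, a bound would have to depend on the design, and we have not derived one.

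## References

Andrews, D. W. K., S. Berry and P. Jia (2004). Confidence regions for parameters in discrete games with multiple equilibria, with an application to discount chain store location. Working paper, Yale University.

Aradillas-López, A. (2011). Nonparametric probability bounds for Nash equilibrium actions in a simultaneous discrete game. *Quantitative Economics* 2, 135–171.

Chen, S. and H. Kaido (2022). Robust tests of model incompleteness in the presence of nuisance parameters. arXiv:2208.11281.

de Paula, Á. and X. Tang (2012). Inference of signs of interaction effects in simultaneous games with incomplete information. *Econometrica* 80, 143–172.

Epstein, L., H. Kaido and K. Seo (2016). Robust confidence regions for incomplete models. *Econometrica* 84, 1799–1838.

Ferradini, C., V. Gitton and V. Vilasini (2025). Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

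Kaido, H. and Y. Zhang (2019). Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610.

Kline, B. and E. Tamer (2012). Bounds for best response functions in binary games. *Journal of Econometrics* 166, 92–105.

Koh, P. S. (2026). Estimating discrete games of complete information: Bringing logit back in the game. arXiv:2205.05002, version of June 2026.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Pelican, A. and B. S. Graham (2022). An optimal test for strategic interaction in social and economic network formation between heterogeneous agents. arXiv:2009.00212.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

## A Notation and Preliminaries

Let $p$ be a positive product density. Norms and inner products are those of $L^2(p)$. Let $E_j$ integrate out $y_j$ under $p_j$. The Hoeffding components of a function $f$ are
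$$f_S=\prod_{j\in S}(1-E_j)\prod_{j\notin S}E_j\,f .$$
They are orthogonal and sum to $f$. Let $\mathcal H_p$ be the $d$-dimensional space of functions with $f_S=0$ for $|S|\le1$. Put
$$B_p(f)=\sum_{|S|\ge2}\frac{|S|-1}{2|S|}\|f_S\|^2\le\omega\|f\|^2 .$$
If $E_j\ell_j=0$ for each $j$, then $(\ell_j)_S=0$ unless $j\in S$. For $L=\sum_j\ell_j$, the Cauchy–Schwarz inequality therefore gives
$$\sum_j\|\ell_j\|^2\ge\sum_{S\ne\varnothing}\frac{\|L_S\|^2}{|S|}.\tag{A.1}$$

Prékopa's (1973) theorem states that if $f(u,v)$ is jointly log-concave, then $\int f(u,v)\,du$ is log-concave in $v$. It implies that a surjective linear image of a log-concave density is log-concave. We also use the fact that log-concave densities are bounded. Under Assumption 3, the pairs $(u,v)$ at which $y$ is an equilibrium form a convex set. Thus $w(y)$ is log-concave in $v$, and it is positive.

**Lemma A.1.** *Suppose Assumption 3 holds. Let $v^0$ be a payoff array without interaction, and let $\max_{j,y}|v_j(y)-v_j^0(y_j)|\le\epsilon$. Then*
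$$P(|G|\ne1)\le C\epsilon^2,\qquad P(|G|\ge3)\le C\epsilon^3,$$
*where $C$ depends only on the action sets and the shock law. Existence of equilibrium is not assumed.*

*Proof.* Call $a$ viable for $j$ if $v_j^0(a)+U_j(a)$ is within $2\epsilon$ of its maximum over actions. Only viable actions can be best responses. Let $V$ be the total number of viable actions minus $N$.

Suppose $V\ge k$. Then, for some choice of maximizers $a_j^*$, there are $k$ distinct differences $U_j(a)-U_j(a^*_j)$, $a\ne a_j^*$, that lie in prescribed intervals of length $2\epsilon$. These differences are linearly independent, so their joint density is bounded. A union bound gives $P(V\ge k)\le C\epsilon^k$.

Exact ties have probability zero. If at most one player has several viable actions, the equilibrium therefore exists and is unique. The only other case with $V\le2$ has two players with two viable actions each. Then $|G|\le2$, because distinct equilibria differ in at least two coordinates. ∎

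## B Details on the Examples

### B.1 The entry game

*Proof of Theorem 3.3.* A player's best response has one of four types: never enter, always enter, copy the rival, or oppose the rival. Multiplicity requires that both copy or both oppose. A copier facing an opposer has no equilibrium.

**Necessity.** Suppose both oppose with positive probability. By Assumptions 1 and 2, neither player ever copies. Let $(a_j,b_j,t_j)$ be the probabilities of never entering, always entering and opposing. Then
$$q_{00}=a_1a_2,\quad q_{11}=b_1b_2,\quad m=t_1t_2,$$
$$w_{10}=(1-a_1)(1-b_2),\quad w_{01}=(1-b_1)(1-a_2).$$
Also $q_{10}\ge(1-a_1)a_2$ and $q_{01}\ge(1-b_1)b_2$. Hence
$$q(y_1=1|y_2=0)-q(y_1=1|y_2=1)\ge1-a_1-b_1=t_1>0,$$
and likewise for player 2. The product of the two left sides is $r^2$. So $m\le r^2$ and $\gamma>0$. If both copied with positive probability, relabeling would give $\gamma<0$. That case is therefore excluded.

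Since $(1-a_j)(1-b_j)=t_j+a_jb_j$, the Cauchy–Schwarz inequality yields
$$w_{10}w_{01}=(t_1+a_1b_1)(t_2+a_2b_2)\ge(\sqrt m+\lambda)^2,\tag{B.1}$$
with equality if $a_1b_1t_2=a_2b_2t_1$. Furthermore, $w_{10}=q_{10}+\xi$ and $w_{01}=q_{01}+m-\xi$ for some $\xi\in[0,m]$. Therefore $\psi(\sqrt m)\ge\lambda$, where
$$\psi(\tau)=\max_{0\le\xi\le\tau^2}\sqrt{(q_{10}+\xi)(q_{01}+\tau^2-\xi)}-\tau .$$
Carrying out the maximization gives
$$\psi(\tau)=\begin{cases}\sqrt{q_{10}q_{01}+q^*\tau^2}-\tau&\text{if }\tau^2\le|q_{10}-q_{01}|,\\ \tfrac12(q_{10}+q_{01}+\tau^2)-\tau&\text{otherwise.}\end{cases}$$
Both expressions are strictly decreasing on $[0,1]$, and they agree where the cases meet. The first equals $\lambda$ at $\tau_1$. The second equals $\lambda$ at $1-\sqrt{q_{00}}-\sqrt{q_{11}}$. Thus $\psi(\sqrt m)\ge\lambda$ holds exactly when $m$ is at most the stated bound. The second expression dominates $\psi$ everywhere, so such an $m$ also satisfies
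$$\sqrt{q_{00}}+\sqrt{q_{11}}+\sqrt m\le1.\tag{B.2}$$

**Attainment.** Take $m>0$ at most the stated bound, and let $\xi$ attain the maximum in $\psi(\sqrt m)$. On the open simplex consider the function
$$(a,b,t)\mapsto q_{00}/a+q_{11}/b+m/t .$$
It is strictly convex and diverges at the boundary. Its minimum is the square of the left side of (B.2). Its level set $\Gamma$ at height one is therefore a point or a closed convex curve, and so is connected.

Each point of $\Gamma$ defines a game. Player 1 has type probabilities $(a,b,t)$, and player 2 has $(q_{00}/a,q_{11}/b,m/t)$. All these games have the required $q_{00}$, $q_{11}$ and $m$. They all have $w_{10}+w_{01}=T:=q_{10}+q_{01}+m$.

Exchanging the players maps $\Gamma$ to itself and reverses the sign of $a_1b_1t_2-a_2b_2t_1$. By connectedness, (B.1) is an equality at some point of $\Gamma$. At that point and its exchanged version, $w_{10}$ takes the two, possibly equal, roots of $z(T-z)=(\sqrt m+\lambda)^2$. The number $q_{10}+\xi$ lies between these roots, so some game in $\Gamma$ has $w_{10}=q_{10}+\xi$. Selecting $(0,1)$ with probability $\xi/m$ under multiplicity generates $q$.

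This game is Example 1 with $\Phi(\delta_j)=1-a_j$ and $\Phi(\delta_j+\beta_j)=b_j$. For $m=0$, take $\beta_1=0$ and match the law of $Y_1$ and the law of $Y_2$ given $Y_1$. Then $\beta_2\le0$ because $\gamma\ge0$. ∎

### B.2 A game that reproduces the null

*Proof of Proposition 3.1.* Divide six players into pairs $J_0,J_1,J_2$, with indices modulo 3. The peers of $j\in J_l$ are her partner and both members of $J_{l-1}$. Of any two players, at least one is a peer of the other.

Staying out pays zero. Entering pays $u_j+1$ if some peer enters and $u_j-1$ otherwise. Best responses are increasing, so an equilibrium exists. On the cube $(-1,1)^6$, both no entry and full entry are equilibria.

Identify a profile with its set of entrants. For each $S$, choose a density $f_S$ on the orthant $\{u:u_j>0\iff j\in S\}$ that is positive there and gives the cube mass at least $1-\epsilon$. Let $\Pi(S,\cdot)$ be the law of a uniformly selected equilibrium when $U\sim f_S$.

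Suppose every player in $T\setminus S$ has a peer in $T$, and no player in $S\setminus T$ does. Then $T$ is an equilibrium on the part of the orthant where $|u_j|<1$ exactly for $j\in S\triangle T$. Hence $\Pi(S,T)>0$, which we write as $S\to T$.

Every $S$ has $S\to\varnothing$. If every member of $T$ has a peer in $T$, then $\varnothing\to T$. Otherwise some $j\in T\cap J_l$ has no peer in $T$. She is then a peer of every other member of $T$, and
$$\varnothing\to J_{l-1}\cup\{j\}\to\{j\}\to T .$$
So $\Pi$ is irreducible and has a positive stationary law $p$.

Give $U$ the density $\sum_Sp(S)f_S$. The game in which entering pays $u_j$ has outcome law $p$. The game with interaction has outcome law $p\Pi=p$ and has $m\ge1-\epsilon$. ∎

## C Lemmas and Proofs

### C.1 Robust testability

*Proof of Lemma 3.1.* Under Assumption 2, let $F_j(y_j|y_{-j})$ be the probability that $y_j$ is the best response to $y_{-j}$. This is a density in $y_j$, and $w=\prod_jF_j$. Since $p$ is a product,
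$$E_p\ln(p/w)=\sum_jE_pK\big(p_j,F_j(\cdot|Y_{-j})\big)\ge0.\tag{C.1}$$

Under Assumption 3, let $v^0$ be an array without interaction that generates $p$. Let $w_t$ correspond to $v^0+t(v-v^0)$, so that $w_0=p$ and $w_1=w$. For $0<t<1$, log-concavity gives
$$\ln\frac{w(y)}{p(y)}\le\frac1t\ln\frac{w_t(y)}{p(y)}\le\frac{w_t(y)-p(y)}{t\,p(y)} .$$
Thus $E_p\ln(w/p)\le(\sum_yw_t(y)-1)/t$, which is $O(t)$ by Lemma A.1. Let $t\downarrow0$. ∎

*Proof of Theorem 3.1.* We may assume $e>0$. Put $e_y=w(y)-q(y)\ge0$. Lemma 3.1 and concavity of the logarithm give
$$K(p,q)\ge\sum_yp(y)\ln\Big(1+\frac{e_y}{q(y)}\Big)\ge\sum_y\frac{e_y}{e}\,p(y)\ln\Big(1+\frac e{q(y)}\Big).$$
The weights $e_y/e$ sum to one. So some $y$ has $p(y)\ln(1+e/q(y))\le K(p,q)$. Solve for $e$ and use $m\le e$. ∎

### C.2 Sharp bounds

*Proof of Theorem 3.2(i).* Any best-response functions can be implemented by paying one for the prescribed action and zero otherwise. Let player $j$ use her own shock to draw $y_j$ from $q(\cdot|y_1,\dots,y_{j-1})$. This recursive game is complete and generates $q$. If $q$ is a positive product, then $\bar m(q)=0$ by Theorem 3.1.

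Suppose $q$ is positive and not a product. Then $\ln q$ is not additive, so one of its mixed second differences is nonzero. After reordering players, there are two-element sets $D_1,D_2$ and a profile $\bar y$ of the other players with the following property: the conditional law on $D_1\times D_2\times\{\bar y\}$ is not a product. By Theorem 3.3, a binary game with $m_0>0$ generates this conditional law.

Put $c_j=1\{y_j\in D_j\}$, and order the variables as $y_3,\dots,y_N,c_1,c_2,y_1,y_2$. Define best responses by letting each player draw her own variables from their conditional laws under $q$ given their predecessors. She reads from $y_{-j}$ the predecessors that belong to others. Make one exception: when $(y_3,\dots,y_N,c_1,c_2)=(\bar y,1,1)$, replace the last two draws by the best responses of the binary game, with fresh independent shocks.

In equilibrium, the variables up to $c_2$ are determined recursively. The last two are determined either recursively or by the binary game. Hence $q\in\mathfrak q$ and $m=m_0\,q(D_1\times D_2\times\{\bar y\})>0$. ∎

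In the rest of this subsection, constants depend only on $\kappa$ and the action sets.

**Lemma C.1.** *Suppose Assumptions 1 and 2 hold, and let $p\ge\kappa$ be a product density. Put $\ell_j=F_j/p_j-1$ and $L=\sum_j\ell_j$. If $\max_j\|\ell_j\|\le\epsilon\le1$, then, for every $q\in\mathfrak q$,*
$$e=\tfrac12\Big(\|L\|^2-\sum_j\|\ell_j\|^2\Big)+O(\epsilon^3),\qquad q/p-1=L+O(\epsilon^2).$$

*Proof.* We have $w/p=\prod_j(1+\ell_j)$ and $E_j\ell_j=0$. Expanding $e=E_p(w/p)-1$ gives $e=\sum_{j<l}\langle\ell_j,\ell_l\rangle+O(\epsilon^3)$, which is the first claim. The second follows from $0\le w-q\le e=O(\epsilon^2)$. ∎

*Proof of Theorem 3.2(ii).* Since $0\le\bar m\le1$ and $B\le\chi^2/2$, it suffices to treat small $\chi=\chi(q)$.

**Upper bound.** For $\chi\le\sqrt\kappa/2$ we have $|\varphi|\le1/2$. Then $K(p,q)\le E_p(-\varphi+\varphi^2)=\chi^2$. Take any game that generates $q$. Because $w\ge q$, equation (C.1) gives
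$$\sum_jE_pK\big(p_j,F_j(\cdot|Y_{-j})\big)\le\chi^2 .$$
By Pinsker's inequality, $\|\ell_j\|=O(\chi)$ for all $j$. Lemma C.1 and (A.1) now yield
$$m\le e\le B_p(L)+O(\chi^3)=B(q)+O(\chi^3).$$

**Lower bound.** For a function $\Psi$ with $E_p\Psi=0$, give player $j$ the payoff
$$\Psi(y)+\ln p_j(y_j)+U_j(y_j),$$
with i.i.d. standard Gumbel shocks. The maximizer of the potential $\Psi(y)+\sum_j\{\ln p_j(y_j)+U_j(y_j)\}$ is an equilibrium. It is almost surely unique, so its density $q_\Psi$ is continuous in $\Psi$.

The logit formula gives $F_j=p_j\exp(\Psi)/E_j\exp(\Psi)$. Hence $\ell_j=\Psi-E_j\Psi+O(\|\Psi\|^2)$ for small $\Psi$. Lemma C.1 gives
$$q_\Psi/p-1=\mathcal N\Psi+\mathcal R(\Psi),\qquad e=\tfrac12\sum_S(|S|^2-|S|)\|\Psi_S\|^2+O(\|\Psi\|^3).\tag{C.2}$$
Here $\mathcal N\Psi=\sum_S|S|\Psi_S$. The remainder $\mathcal R$ is continuous, has mean zero and is $O(\|\Psi\|^2)$.

On mean-zero functions, $\mathcal N$ has an inverse of norm at most one. For small $\chi$, the map $\Psi\mapsto\mathcal N^{-1}(\varphi-\mathcal R(\Psi))$ therefore sends the mean-zero ball of radius $2\chi$ into itself. Brouwer's theorem provides a fixed point.

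At the fixed point, $q_\Psi=q$ exactly and $\Psi_S=\varphi_S/|S|+O(\chi^2)$ for $S\neq\varnothing$. By (C.2), $e=B(q)+O(\chi^3)$. Finally, $m=e+O(\chi^3)$ by (2.1) and Lemma A.1. ∎

### C.3 Inference on incompleteness

We now write $\varphi(q)$ to show the dependence on $q$.

**Lemma C.2.** *Let $P_n\in\mathcal P^n$ have multiplicity probabilities $m_n$. Suppose $P_n(A_n)$ is bounded away from zero along a subsequence. Then there are a further subsequence, a positive product density $p$ and $h\in\mathcal H_p$ such that*
$$\limsup nm_n\le B_p(h),\qquad \hat p\to p\ \text{ in probability},\qquad\sqrt n\,\varphi(\hat q)\leadsto h+Z,$$
*where $Z$ is standard normal on $\mathcal H_p$.*

*Proof.* For nonempty $M\subseteq\mathcal Y$, let $\hat\eta_M$ be the empirical law of $Y_i$ among markets whose equilibrium set is $M$. Take it uniform on $M$ if there are none. Then $\tilde q=\sum_MP_n(G=M)\hat\eta_M$ belongs to $\mathfrak q$.

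The density $\hat q$ is the same mixture with empirical weights. The equilibrium sets are i.i.d., so $E\sum_y|\tilde q(y)-\hat q(y)|\le2^{|\mathcal Y|}/\sqrt n$. By Markov's inequality, for a large constant $C$, some sample in $A_n$ has $\sum_y|\tilde q(y)-\hat q(y)|\le C/\sqrt n$. Fix one such sample and call its $\tilde q$ the nonrandom density $q_n\in\mathfrak q$.

For large $n$, the product $p_n$ of the marginals of $q_n$ is at least $\kappa/2$. The map $\varphi$ is Lipschitz on this region, so $\sqrt n\,\varphi(q_n)$ is bounded. Pass to a subsequence along which $p_n\to p$ and $\sqrt n\,\varphi(q_n)\to h$. The Hoeffding projections are continuous in $p$. Thus $h\in\mathcal H_p$, and Theorem 3.2(ii) gives $\limsup nm_n\le B_p(h)$.

On the same shocks, construct i.i.d. selections $Y_i'$ with density $q_n$. They can differ from $Y_i$ only in markets with multiple equilibria, of which there are $O_P(1)$. The two empirical densities therefore differ by $O_P(1/n)$.

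By the multinomial central limit theorem, $\sqrt n(\hat q-q_n)/p$ converges to a standard normal on the mean-zero subspace of $L^2(p)$. For mean-zero $f$, the derivative of $\varphi$ at $p$ in direction $pf$ is $f-\sum_jf_{\{j\}}$. This is the projection of $f$ on $\mathcal H_p$. The delta method completes the proof. ∎

*Proof of Theorem 4.1.* For the upper bounds in (i) and (ii), take a sequence that attains the limit superior. If that limit is zero, there is nothing to prove. Otherwise Lemma C.2 applies.

(i) We have $\mu\le B_p(h)\le\omega\|h\|^2$ and $n\chi^2(\hat q)\leadsto\chi^2_d(\|h\|^2)$. The noncentral chi-square law is stochastically increasing in its noncentrality, which gives the upper bound.

For the lower bound, let $p$ be uniform and let $\mu'>\mu$. Choose $h=h_{\{1,\dots,N\}}$ with $\omega\|h\|^2=\mu'$. The density $p(1+h/\sqrt n)$ has $B=\mu'/n$. By Theorem 3.2(ii), for large $n$ it is generated by a game with $m\ge\mu/n$. Under i.i.d. selection, $P(A_n)\to\Pr\{\chi_d^2(\mu'/\omega)\le c\}$. Let $\mu'\downarrow\mu$.

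(ii) By the portmanteau theorem, the limit superior is at most
$$\Pr\Big\{\sqrt{B_p(h+Z)}+z_\alpha\sqrt\omega\le\sqrt{B_p(h)}\Big\}.$$
This is zero if $h=0$. Otherwise let $B_p(\cdot,\cdot)$ be the associated bilinear form. The Cauchy–Schwarz inequality gives
$$\sqrt{B_p(h+Z)}\ge\sqrt{B_p(h)}+B_p(h,Z)/\sqrt{B_p(h)} .$$
The last term is centered normal. Its variance is at most $\omega$, because every weight in $B_p$ is at most $\omega$. The probability is therefore at most $\alpha$.

(iii) We use the classical mixture argument for Pearson's test (see Lehmann and Romano, 2005, Chapter 14). Let $p$ be the given product density and let $\mu'>\mu$. Let $\sigma$ be uniform on the sphere $\|h\|^2=4\mu'$ in $\mathcal H_p$. By Theorem 3.2(ii), for large $n$ every density $p(1+h/\sqrt n)$ with $h$ on this sphere comes from a game with $m\ge\mu/n$. The supremum in (iii) is thus at least $E_p[L_n1_{A_n'}]$, where
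$$L_n=\int\prod_i\big(1+h(Y_i)/\sqrt n\big)\,d\sigma(h).$$
A second-order expansion of the logarithm, uniform over the sphere, shows that under $p$
$$L_n\leadsto\Lambda(\|Z\|):=\int\exp\{\langle h,Z\rangle-2\mu'\}\,d\sigma(h).$$
The function $\Lambda$ is increasing, because $\sigma$ is symmetric. Put $t=\Lambda(\sqrt c)$. Since $L_n1_{A_n'}\ge t1_{A_n'}-(t-L_n)^+$,
$$\liminf E_p[L_n1_{A_n'}]\ge t\Pr\{\|Z\|^2\le c\}-E\big(t-\Lambda(\|Z\|)\big)^+ .$$
The right side equals $E[\Lambda(\|Z\|)1\{\|Z\|^2\le c\}]=\Pr\{\chi^2_d(4\mu')\le c\}$. Let $\mu'\downarrow\mu$. ∎

### C.4 Score tests

*Proof of Theorem 4.2.* Near $\theta_0$, the payoff arrays lie in a compact set. Hence $w_\theta$ is bounded away from zero, and its first three derivatives are bounded, uniformly in $(y,x)$.

(i) Define $e(\theta,x)=\sum_yw_\theta(y|x)-1$ for all $\theta$, whether or not equilibria always exist. Lemma A.1 gives $|e(\theta,x)|\le C\|\beta\|^2$ for every $\delta$ and $x$. So $e$ and its gradient vanish whenever $\beta=0$, and its Hessian there has only a $\beta\beta$ block.

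From $\nabla^2w/w=ss'+\nabla^2\ln w$ we obtain
$$E\,\nabla^2_\theta e(\theta_0,X)=I-H .$$
Taylor's theorem, (2.1) and Lemma A.1 show that a market has multiple equilibria with probability $\mu/n+O(n^{-3/2})$. These events are independent across markets, which gives the Poisson limit.

(ii) Let $Y_i'$ be the first equilibrium of market $i$ in a fixed ordering of $\mathcal Y$. The pairs $(Y_i',X_i)$ are i.i.d. By (2.1), their conditional density is $w_{\theta_0}(1+h's_\beta/\sqrt n)+O(1/n)$. The central limit theorem and the law of large numbers give
$$\frac1{\sqrt n}\sum_is(Y_i'|X_i)\leadsto N(I_{\cdot\beta}h,\,I),\qquad\frac1n\sum_i\nabla^2_\theta\ln w_{\theta_0}(Y_i'|X_i)\to-H\ \text{ in probability}.$$
Replacing $Y_i'$ by $Y_i$ alters $O_P(1)$ bounded terms, so both limits hold for the observed data.

By (i), $H_{\delta\delta}=I_{\delta\delta}$ and $H_{\beta\delta}=I_{\beta\delta}$. The restricted log-likelihood is concave in $\delta$. In the local parameter $\sqrt n(\delta-\delta_0)$ it has a strictly concave quadratic expansion, uniformly on bounded sets. Its maximizer therefore exists with probability tending to one and satisfies
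$$\sqrt n(\hat\delta-\delta_0)=I_{\delta\delta}^{-1}\frac1{\sqrt n}\sum_is_\delta(Y_i|X_i)+o_P(1).$$
Expanding $g_n$ around $\delta_0$ gives
$$g_n=\frac1{\sqrt n}\sum_i(s_\beta-I_{\beta\delta}I_{\delta\delta}^{-1}s_\delta)(Y_i|X_i)+o_P(1)\leadsto N(\tilde Ih,\tilde I).$$

(iii) Log-concavity of $w_\theta$ makes $H$ positive semidefinite. Let $\zeta$ have $\beta$-component $h$ and $\delta$-component $-I_{\delta\delta}^{-1}I_{\delta\beta}h$. By (i),
$$h'\tilde Ih=\zeta'I\zeta=\zeta'H\zeta+2\mu\ge2\mu.\tag{C.3}$$

(iv) Now $w=\prod_jF_j$. Put $\ell_j=\zeta'\nabla_\theta\ln F_j$ at $\theta_0$, so that $\zeta's=\sum_j\ell_j$. Each $F_j$ is a density in $y_j$. At $\theta_0$ it is the conditional density of $Y_j$ given $(Y_{-j},X)$. Hence $E_j\ell_j=0$, and the ordinary information equality gives $\zeta'H\zeta=\sum_jE\ell_j^2$.

By the chain rule, $\ell_j$ is a linear combination of the functions $\zeta'\nabla_\theta v_j(a,y_{-j},x)$, $a\in\mathcal Y_j$, with coefficients that depend only on $(y_j,x)$. So $(\ell_j)_S=0$ for $|S|>k$. Applying (A.1) conditionally on $X$ gives $\zeta'H\zeta\ge\zeta'I\zeta/k$. Together with (C.3), this proves the inequality.

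For equality, take $N=k$ binary players with i.i.d. Gumbel shocks and
$$v_j=\delta_jy_j+\beta\prod_{l=1}^k(2y_l-1),\qquad\delta_0=0,\quad h=1 .$$
This is a potential game, so Assumption 1 holds. Here $s_\beta=k\prod_l(2y_l-1)$, $I_{\beta\delta}=0$, $\tilde I=k^2$ and $H_{\beta\beta}=k$. Thus $\mu=k(k-1)/2$ and $\tilde I=\frac{2k}{k-1}\mu$. ∎
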